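\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{PB}{Problem}
\newtheorem{que}{Question}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Undecidability and the Onset of Fiber Chaos for Discrete-time Linear Inclusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cS$ be a finite set of nonsingular $d$-by-$d$ matrices. Following Dai, Huang, Huang and Xiao, a switching law $\sigma$ for the inclusion $x_n\in\cS x_{n-1}$ is called fiber-chaotic if
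\begin{equation*}
\liminf_{n\to\infty}\|x_n(x_0,\sigma)\|=0\quad\textrm{and}\quad\limsup_{n\to\infty}\|x_n(x_0,\sigma)\|=\infty\quad\textrm{for every }x_0\ne0.
\end{equation*}
We ask whether the existence of such a law can be recognized from the matrices, and at which gain $t$ the family $t\cS$ can first become chaotic. For rational matrices of any fixed size $d\ge3$ we answer both questions exactly. The recognition problem is $\Pi^0_2$-complete, so it remains unsolvable even with an oracle for the halting problem. The possible onset gains are precisely the positive numbers that are lower limits of computable sequences of rationals. For rational sets closed under inversion the problem drops to $\Sigma^0_1$, and it is $\Sigma^0_1$-complete for such sets of $4$-by-$4$ matrices of determinant one. The planar case is left open.
\end{abstract}

\begin{keyword}
Linear inclusion system\sep fiber chaos\sep undecidability\sep arithmetical hierarchy\sep Lyapunov exponent.

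\medskip
\MSC[2020] 93C30\sep 03D35\sep 37H15\sep 03D78
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

The dynamics of one linear map of $\mathbb{R}^d$ is transparent, but switching among several linear maps can produce very erratic trajectories. Shorten \textit{et al.}~\cite{SWMWK} raised the problem of telling from the subsystems whether a switched system is capable of chaos. Dai, Huang, Huang and Xiao~\cite{DHHX} made this precise for linear inclusions by introducing \textit{fiber chaos}, a strong form of the chaos of Li and Yorke~\cite{LY}. For nonsingular subsystems they proved that a generic switching law is fiber-chaotic as soon as one product of the matrices contracts all vectors and another one expands all vectors. They also proved that periodic stability rules out fiber chaos.

Their sufficient condition comes with a finite certificate, namely two words and two norm computations. One may hope that a longer list of such mechanisms accounts for every chaotic system. Failing this, one would like to compute how much a system must be damped in order to remove its chaos. This leads us to the following problem, which does not seem to have been considered.

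\begin{PB}
Can fiber chaos of a finite set $\cS$ of nonsingular rational matrices be decided, or at least certified? Which numbers occur as the infimum of the gains $t>0$ for which $t\cS$ is fiber-chaotic?
\end{PB}

Undecidability is familiar in nonlinear dynamics~\cite{Mo} and in the study of matrix products. Paterson~\cite{Pa} showed that the existence of a zero product is undecidable for $3\times3$ integer matrices, and this has recently been extended to $2\times2$ matrices~\cite{QSDL}. The lower spectral radius cannot be approximated algorithmically~\cite{TB}. It is undecidable whether the joint spectral radius is at most $1$~\cite{BT}, and whether a system is pointwise stabilizable~\cite{JM}. These proofs use singular matrices, and each of these problems becomes solvable with an oracle for the halting problem. Completeness at the second level of the arithmetical hierarchy is known for the isolation of cut-points of probabilistic automata~\cite{CSV}, where the initial state is prescribed. In our problem all matrices are invertible and one switching law has to serve all initial states at once.

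\subsection{Basic mathematical concepts}\label{sec1.1}

Let $\bK=\{1,\dotsc,K\}$ and $\cS=\{S_1,\dotsc,S_K\}\subset\mathrm{GL}(d,\mathbb{R})$. We identify $\cS$ with the system
\begin{equation}\label{eq1.1}
x_n\in\{S_kx_{n-1}\}_{k\in\bK},\quad x_0\in\mathbb{R}^d,\ n\ge1.
\end{equation}
It is \textit{rational} if $\cS\subset\mathrm{GL}(d,\mathbb{Q})$, and \textit{reversible} if $S^{-1}\in\cS$ whenever $S\in\cS$. The switching laws form the compact space $\varSigma_{\bK}^+=\bK^{\mathbb{N}}$, and we write $x_n(x_0,\sigma)=S_{\sigma(n)}\dotsm S_{\sigma(1)}x_0$.

\begin{defn}\label{def1.1}
As in \cite{DHHX}, a law $\sigma\in\varSigma_{\bK}^+$ is \textit{fiber-chaotic} for System~(\ref{eq1.1}) if
\begin{equation*}
\liminf_{n\to\infty}\|x_n(x_0,\sigma)\|=0\quad\textrm{and}\quad\limsup_{n\to\infty}\|x_n(x_0,\sigma)\|=\infty\quad\forall x_0\in\mathbb{R}^d\setminus\{0\}.
\end{equation*}
We call $\cS$ \textit{fiber-chaotic} if it has such a law. Put $t\cS=\{tS_1,\dotsc,tS_K\}$ and
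\begin{equation*}
\Ch(\cS)=\{t>0\colon t\cS\textrm{ is fiber-chaotic}\}.
\end{equation*}
If this set is nonempty, then $\tau(\cS)=\inf\Ch(\cS)$ is called the \textit{onset of chaos} of $\cS$.
\end{defn}

By Lemma~\ref{lem2.1} below, the set of fiber-chaotic laws is empty or residual. So our results apply equally to the generically and the densely fiber-chaotic systems of \cite{DHHX}.

A set of finite objects is $\Sigma^0_1$ if it is computably enumerable. It is $\Pi^0_2$ if it has the form $\{x\colon\forall i\,\exists j\ \mathcal{R}(x,i,j)\}$ with $\mathcal{R}$ decidable. Completeness refers to computable many-one reductions. Let $W_e$ be the set enumerated by the $e$-th program. The halting problem is $\Sigma^0_1$-complete, while $\{e\colon W_e\textrm{ is infinite}\}$ is $\Pi^0_2$-complete and cannot be decided with an oracle for the halting problem; see \cite{So}.

\subsection{Main statements}\label{sec1.2}

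Our first result determines the exact complexity of recognizing fiber chaos.

\begin{theorem}\label{thm1.2}
For every $d\ge3$, the set of fiber-chaotic rational systems of dimension $d$ is $\Pi^0_2$-complete.

Moreover, for every integer $R\ge2$ there is a computable sequence of such rational systems $\cS_e=\{S_1,\dotsc,S_{K-1},S_K^{(e)}\}$, not necessarily chaotic, in which only the last matrix varies and for which the following hold for all $t\in[R^{-1},R]$:
\begin{enumerate}
\item[$(1)$] if $W_e$ is infinite, then a residual set of laws is fiber-chaotic for $t\cS_e$;
\item[$(2)$] if $W_e$ is finite, then no law is fiber-chaotic for $t\cS_e$.
\end{enumerate}
\end{theorem}

In particular, neither the chaotic nor the nonchaotic rational systems of dimension $3$ can be enumerated. No scheme of mechanically checkable finite certificates covers all of the former, and none covers all of the latter. The interval $[R^{-1},R]$ shows that the difficulty does not come from a borderline choice of the gain.

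Our second result describes all onsets. It is in the spirit of the characterization of the entropies of multidimensional subshifts of finite type by Hochman and Meyerovitch~\cite{HM}.

\begin{theorem}\label{thm1.3}
Let $d\ge3$. A real number $\tau$ is the onset of chaos of some rational system of dimension $d$ if and only if $\tau>0$ and $\tau=\liminf_{n\to\infty}a_n$ for some computable sequence $(a_n)$ of rationals.
\end{theorem}

These are the positive $\Sigma_2$ numbers in the hierarchy of Zheng and Weihrauch~\cite{ZW}. Some of them, such as $1+\sum\{4^{-e}\colon W_e\textrm{ finite}\}$, cannot be computed even with a halting oracle. We shall see in Proposition~\ref{prop2.2} that $-\log\tau(\cS)$ is the smallest upper Lyapunov exponent of a generic switching law. Thus the slowest growth rate under a generic law can be such a number. In contrast, the joint spectral radius of a rational system is always computable, by the Berger--Wang formula~\cite{BW}.

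Reversibility lowers the complexity by one level. It does not restore decidability, even for volume-preserving systems.

\begin{theorem}\label{thm1.4}
The set of fiber-chaotic reversible rational systems is $\Sigma^0_1$. The set of those contained in $\mathrm{SL}(4,\mathbb{Q})$ is $\Sigma^0_1$-complete.
\end{theorem}

\begin{remark}
We borrow the encoding of pairs of words by $3\times3$ matrices from Paterson~\cite{Pa}, in the self-affine form used by Dube~\cite{Du} and by Jolivet and Kari~\cite{JK}. The order in which the matrices can usefully be applied is enforced by conjugating with a strongly proximal matrix. This is a ping-pong argument as in \cite{Ti}; Bell and Potapov~\cite{BP} use free group letters for a similar purpose. The new point is a two-sided norm estimate that holds for \textit{all} products, including those which encode no computation. It yields an exact criterion for chaos, Theorem~\ref{thm4.3}. The proof of Theorem~\ref{thm1.4} is independent of this and uses Mihailova's fiber products~\cite{Mi}.
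\end{remark}

\subsection{Outline}
Section~\ref{sec2} reduces fiber chaos to finite-time tests, which gives the upper bounds in Theorems~\ref{thm1.2} and \ref{thm1.3}. Section~\ref{sec3} records a computation as an infinite word, and Section~\ref{sec4} attaches a three-dimensional system to this word. The two theorems are proved in Section~\ref{sec5}. Reversible systems are treated in Section~\ref{sec6}, and Section~\ref{sec7} contains two questions.

\section{Finite-time tests and the onset of chaos}\label{sec2}

Let $i\ge1$ be an integer. A word $(k_1,\dotsc,k_l)\in\bK^l$ is called \textit{$i$-raising} if for every unit vector $x$ there is an $n\in\{1,\dotsc,l\}$ with $\|S_{k_n}\dotsm S_{k_1}x\|>i$. It is called \textit{$i$-lowering} if the same holds with $\|S_{k_n}\dotsm S_{k_1}x\|<1/i$. The existence of such words for all $i$ does not depend on the norm.

\begin{lem}\label{lem2.1}
The laws under which all nonzero trajectories are unbounded form a dense $G_\delta$-set if there are $i$-raising words for all $i$, and otherwise there are no such laws. The fiber-chaotic laws form a dense $G_\delta$-set if there are $i$-raising and $i$-lowering words for all $i$, and otherwise there are none.
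\end{lem}

\begin{proof}
Let $U_i$ be the set of laws under which each unit vector has norm greater than $i$ at some time. The unit sphere is compact, so $\sigma\in U_i$ if and only if some prefix of $\sigma$ is $i$-raising. Hence $U_i$ is open, and it is nonempty exactly when an $i$-raising word exists. Suppose that all $U_i$ are nonempty. A word with product $A$, followed by a $j$-raising word with $j\ge i\|A^{-1}\|$, is $i$-raising. So every $U_i$ is dense. Finally, $\bigcap_iU_i$ is the set of laws under which all nonzero trajectories are unbounded.

The same reasoning applies to the sets $V_i$ defined by $i$-lowering words. A nonzero trajectory never vanishes, so $\bigcap_iV_i$ is the set of laws with $\liminf\|x_n(x_0,\sigma)\|=0$ for all $x_0$. Both assertions now follow from Baire's theorem.
\end{proof}

\begin{prop}\label{prop2.2}
The set $\Ch(\cS)$ is an interval. If it is nonempty, then $\tau(\cS)>0$ and
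\begin{equation}\label{eq2.1}
\tau(\cS)=\inf\{t>0\colon t\cS\textrm{ has $i$-raising words for all }i\}.
\end{equation}
In this case
\begin{equation*}
-\log\tau(\cS)=\max_{\sigma\in\varSigma_{\bK}^+}\ \inf_{x_0\ne0}\ \limsup_{n\to\infty}\frac1n\log\|x_n(x_0,\sigma)\|,
\end{equation*}
and the maximum is attained on a residual set of laws.
\end{prop}

\begin{proof}
An $i$-raising word stays $i$-raising when the gain increases, and an $i$-lowering word stays $i$-lowering when it decreases. By Lemma~\ref{lem2.1}, $\Ch(\cS)$ is therefore the intersection of the upward closed set in (\ref{eq2.1}) with a downward closed set. This shows that it is an interval and proves (\ref{eq2.1}). Clearly $\tau:=\tau(\cS)\ge1/\max_k\|S_k\|$.

If $0<t<\tau$, then for every $\sigma$ there is an $x_0\ne0$ for which $t^n\|x_n(x_0,\sigma)\|$ is bounded. On the other hand, for a residual set of laws the sequence $(\tau+1/j)^n\|x_n(x_0,\sigma)\|$ is unbounded for all $j\ge1$ and all $x_0\ne0$. These two facts give the last assertion.
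\end{proof}

\begin{prop}\label{prop2.3}
The set of fiber-chaotic rational systems is $\Pi^0_2$. If $\cS$ is rational and $\Ch(\cS)\ne\varnothing$, then $\tau(\cS)$ is the lower limit of a computable sequence of rationals.
\end{prop}

\begin{proof}
For a rational system, the statement that a given word is $i$-raising, or $i$-lowering, is a first-order sentence over the ordered field of reals. It is decidable by Tarski's theorem~\cite{Ta}. So the first assertion follows from Lemma~\ref{lem2.1}.

For the same reason we can list, without repetition, all pairs $(j_n,i_n)$ of positive integers for which $(j_n/i_n)\cS$ has an $i_n$-raising word. Let $\tau=\tau(\cS)$. By (\ref{eq2.1}) the pair $(\lfloor i\tau\rfloor+1,i)$ is listed for each $i$, so $\liminf j_n/i_n\le\tau$. If $0<t<\tau$, then $t\cS$ has no $i_0$-raising word for some $i_0$. Each listed pair with $j_n/i_n\le t$ then has $i_n<i_0$, and there are only finitely many such pairs. Hence $\liminf j_n/i_n=\tau$.
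\end{proof}

\section{Histories of Turing machines}\label{sec3}

We denote the empty word by $\emptyset$, the length of a word $s$ by $|s|$, and the longest common prefix of $s$ and $s'$ by $s\wedge s'$. A \textit{factor} of a word is a finite, possibly empty, block of consecutive letters.

\subsection{The history word}
Consider a deterministic Turing machine whose tape has cells $1,2,\dotsc$ and whose head moves by one cell at each step. We only use inputs on which it runs forever without leaving the tape. Each tape symbol is declared \textit{marked} or \textit{unmarked}, and the blank $\square$ is unmarked. One may think of the marks as a separate track of the tape.

Let $\mathbb{A}$ consist of the tape symbols, a separator $\#$, and the pairs $\langle q,a\rangle$ standing for a head in state $q$ that scans the symbol $a$. The letter $\langle q,a\rangle$ is marked when $a$ is, and $\#$ is unmarked. We write $|f|_*$ for the number of marked letters of a word $f$.

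We simulate the machine by a block rule with alternating partitions, as in \cite{Ma}. Define $h\colon\mathbb{A}^2\to\mathbb{A}^2\cup\mathbb{A}^4$ as follows. Suppose that in state $q$, scanning $a$, the machine writes $a'$ and enters state $q'$. For every tape symbol $a''$ put
\begin{align*}
h(\langle q,a\rangle a'')&=a'\langle q',a''\rangle,\qquad h(\langle q,a\rangle\#)=\langle q,a\rangle\square\square\#&&\textrm{if the head moves right},\\
h(a''\langle q,a\rangle)&=\langle q',a''\rangle a'&&\textrm{if the head moves left}.
\end{align*}
In all other cases put $h(v)=v$. Extend $h$ block by block to words of even or infinite length.

Let $y_0$ be the initial configuration, padded with blanks to an even length. Define words $y_k$ of even length by
\begin{equation*}
\#y_{k+1}\#=h(\#y_k\#)\quad(k\textrm{ even}),\qquad y_{k+1}=h(y_k)\quad(k\textrm{ odd}).
\end{equation*}
Then $y_{k+1}$ is $y_k$, or $y_k\square\square$, or the configuration that follows $y_k$. The two ways of pairing adjacent cells alternate, and blanks are appended when the head needs them. So the $y_k$ run through all configurations of the computation in order, each occurring finitely often. We put $c=\#y_0$ and call
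\begin{equation*}
H=\#y_0\#y_1\#y_2\#\dotsm
\end{equation*}
the \textit{history} of the computation. Grouping $H$ as $(\#y_0\#)\,y_1\,(\#y_2\#)\,y_3\dotsm$, we obtain
\begin{equation}\label{eq3.1}
H=c\,h(H).
\end{equation}
Only $c$ depends on the input, while $\mathbb{A}$ and $h$ depend on the machine alone.

\begin{lem}\label{lem3.1}
For every word $s$ of even length, $s\wedge c\,h(s)$ is a prefix of $H$. If $s$ is itself a prefix of $H$, then $s$ is a prefix of $c\,h(s)$.
\end{lem}

\begin{proof}
Let $r$ be the longest common prefix of $s$ and $H$ of even length. By (\ref{eq3.1}), $c\,h(r)$ is a prefix of both $H$ and $c\,h(s)$, and its length is at least $|r|+3$. If $r=s$, both claims follow. Otherwise the first $|r|+2$ letters of $c\,h(s)$ agree with those of $H$, whereas those of $s$ do not. So $s\wedge c\,h(s)$ has length at most $|r|+1$ and is a prefix of $H$.
\end{proof}

\subsection{Histories with prescribed marks}

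\begin{lem}\label{lem3.2}
The following two statements hold.
\begin{enumerate}
\item[$(1)$] There is a machine whose history on input $e$ has arbitrarily long factors consisting of marked letters if $W_e$ is infinite, and has only finitely many marked letters if $W_e$ is finite.
\item[$(2)$] Let $\delta=\limsup r_n$, where $(r_n)$ is a computable sequence of rationals in $[0,1]$. Then there is a history for which the supremum of $|f|_*-\delta'|f|$ over all factors $f$ is infinite if $\delta'<\delta$ and finite if $\delta'>\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases the input is unmarked, and marks are used only as described.

(1) The machine runs forever, enumerating $W_e$ without repetition. When the $n$-th element appears, it marks the cells $1,\dotsc,n$, removes the marks, and resumes the enumeration.

(2) The machine works in stages $n=1,2,\dotsc$. At stage $n$ it computes $r_n$, marks the cells $j\le n$ with $\lfloor jr_n\rfloor>\lfloor(j-1)r_n\rfloor$, and then removes the marks. The history has a factor of length $n$ with $\lfloor nr_n\rfloor$ marks, which settles the case $\delta'<\delta$.

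Let $\delta'>\delta$. Only finitely many stages have $r_n>\delta'$, and together they contribute a finite number $N_0$ of marked letters to $H$. In a configuration of any other stage, a prefix of length $l$ has at most $\delta'l$ marks, and a factor of length $l$ has at most $\delta'l+1$. If we cut a factor $f$ of $H$ at the separators, then all pieces except the first are prefixes of configurations. Therefore $|f|_*\le\delta'|f|+1+N_0$.
\end{proof}

\section{A three-dimensional system attached to a history}\label{sec4}

Let $\mathbb{A},h,c,H$ be as in Section~\ref{sec3}. Identify $\mathbb{A}$ with $\{1,\dotsc,m\}$, fix an integer $B\ge16m$, and put $b=B^3$. In this section and the next one, $\|\cdot\|$ denotes the maximum norm and its operator norm.

\subsection{Digit matrices}
For a word $s=s_1\dotsm s_l$ let $[s]=\sum_{j=1}^ls_jb^{1-j}$. Thus $[\emptyset]=0$, and $[s]\ge1$ if $s\ne\emptyset$. The matrices
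\begin{equation*}
\Phi(s,s')=\begin{pmatrix}b^{-|s|}&0&[s]\\0&b^{-|s'|}&[s']\\0&0&1\end{pmatrix}
\end{equation*}
satisfy $\Phi(s,s')\Phi(r,r')=\Phi(sr,s'r')$. Put
\begin{equation*}
u=(0,0,1)^{\mathrm{T}}\quad\textrm{and}\quad\varphi(z)=z_1+Bz_2+B^2z_3.
\end{equation*}
The next lemma says that the single number $\varphi(Nu)$ detects the norm of every quotient $N$ of the kind we need, however much cancellation takes place in $N$.

\begin{lem}\label{lem4.1}
For arbitrary words $p,s,s'$ let $N=\Phi(p,p)^{-1}\Phi(s,s')$ and $k=|p|-|p\wedge s\wedge s'|$. Then
\begin{equation*}
\|N\|\le3mb^k\quad\textrm{and}\quad|\varphi(Nu)|\ge b^k/4.
\end{equation*}
In particular, $\|\Phi(s,s')\|\le3m$ and $\|\Phi(p,p)^{-1}\|\le3mb^{|p|}$.
\end{lem}

\begin{proof}
We have
\begin{equation*}
N=\begin{pmatrix}b^{|p|-|s|}&0&\xi\\0&b^{|p|-|s'|}&\xi'\\0&0&1\end{pmatrix},\qquad\xi=b^{|p|}([s]-[p]),\quad\xi'=b^{|p|}([s']-[p]).
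\end{equation*}
If $s=p$, then $\xi=0$. Otherwise pad $s$ and $p$ with zeros. Their first different digits have weight $b^{-|p\wedge s|}$ and differ by an integer between $1$ and $m$. The later digits contribute at most $m/(b-1)\le1/2$ times this weight. Hence
\begin{equation}\label{eq4.1}
\tfrac12\,b^{|p|-|p\wedge s|}\le|\xi|\le2m\,b^{|p|-|p\wedge s|},
\end{equation}
and likewise for $\xi'$. Now $k$ is the larger of $|p|-|p\wedge s|$ and $|p|-|p\wedge s'|$. It follows that $\|N\|\le(2m+1)b^k$ and that $\max\{|\xi|,|\xi'|,1\}\ge b^k/2$.

By (\ref{eq4.1}), each nonzero term of $\varphi(Nu)=\xi+B\xi'+B^2$ has modulus in an interval $[B^l/2,\,2mB^l]$. The integers $l$ belonging to different terms are different modulo $3$. So the largest term is at least $B/(4m)\ge4$ times each of the others in modulus, and $|\varphi(Nu)|$ is at least half of it. This proves Lemma~\ref{lem4.1}.
\end{proof}

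\subsection{An invariant cone}
Let $u'=(0,-B,1)^{\mathrm{T}}$, so that $\varphi(u')=0$. The formulas
\begin{equation*}
Pz=B^{-2}\varphi(z)\,u\quad\textrm{and}\quad P'z=-B^{-1}z_2\,u'
\end{equation*}
define rational projections with $PP'=P'P=0$. Put $P''=I_3-P-P'$, and for an integer $\Lambda\ge1$ define
\begin{equation*}
C=\Lambda P+P''+\Lambda^{-1}P',\quad\textrm{so that}\quad C^{-1}=\Lambda^{-1}P+P''+\Lambda P'.
\end{equation*}
Finally let
\begin{equation*}
\mathscr{C}=\{z\in\mathbb{R}^3\colon|z_1|\le\eta|z_3|,\ |z_2|\le\eta|z_3|\},\quad\textrm{where }\eta=(48mB^2)^{-1}.
\end{equation*}

\begin{lem}\label{lem4.2}
There are constants $\Lambda_0$ and $D\ge1$, depending only on $m$ and $B$, with the following property. Let $\Lambda\ge\Lambda_0$, and let $M$ be one of the matrices
\begin{align*}
\mathrm{(I)}\quad&\Lambda^{-1}b^{-k}\,C\,\Phi(p,p)^{-1}\Phi(s,s'),&&\textrm{where }k=|p|-|p\wedge s\wedge s'|,\\
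\mathrm{(II)}\quad&\Lambda^{-2}b^{-|p|}\,C\,\Phi(p,p)^{-1}C^{-1}\Phi(s,s'),&&\textrm{where }p\ne\emptyset\textrm{ and }s'\ne\emptyset.
\end{align*}
Then $M\mathscr{C}\subset\mathscr{C}$, and $D^{-1}\|z\|\le\|Mz\|\le D\|z\|$ for all $z\in\mathscr{C}$.
\end{lem}

\begin{proof}
Let $M_\infty$ be obtained from $M$ by replacing $\Lambda^{-1}C$ with $P$ and $\Lambda^{-1}C^{-1}$ with $P'$. After absorbing the power of $b$, the remaining factors have norm at most $3m$ by Lemma~\ref{lem4.1}. So the matrices $M_\infty$ are bounded, and $\|M-M_\infty\|\to0$ as $\Lambda\to\infty$, both uniformly in $p,s,s'$.

Let $z\in\mathscr{C}$ with $z_3=1$. Then $M_\infty z=\lambda u$ for a real number $\lambda$, and we claim that $|\lambda|\ge1/(2B^3)$. In case (I), with $N$ as in Lemma~\ref{lem4.1},
\begin{equation*}
|\varphi(Nz)|\ge b^k/4-2B^2\cdot3mb^k\cdot\eta=b^k/8,
\end{equation*}
so $|\lambda|\ge1/(8B^2)$. In case (II), the second coordinate of $\Phi(s,s')z$ is at least $[s']-\eta\ge1/2$, and
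\begin{equation*}
-\varphi\bigl(\Phi(p,p)^{-1}u'\bigr)=b^{|p|}\bigl((1+B)[p]+B^2\bigr)-B^2\ge b^{|p|}.
\end{equation*}
So $|\lambda|\ge1/(2B^3)$, and the claim holds in both cases.

Choose $\Lambda_0$ such that $\|M-M_\infty\|\le\eta/(4B^3)$ for $\Lambda\ge\Lambda_0$. Then the third coordinate of $Mz$ has modulus at least $1/(4B^3)$, and the other two have modulus at most $\eta/(4B^3)$. Thus $Mz\in\mathscr{C}$ and $\|Mz\|\ge1/(4B^3)$. The upper estimate follows from the uniform bound on $M_\infty$.
\end{proof}

\subsection{The system and its criterion of chaos}\label{sec4.3}
Take positive numbers $\alpha,\gamma,\varepsilon$ and positive weights $\omega(a)$, $a\in\mathbb{A}$, such that
\begin{equation}\label{eq4.2}
1\le\alpha<b,\qquad\max_a\omega(a)\le\alpha,\qquad\varepsilon<1,\qquad\Lambda\ge\max\{\Lambda_0,D,D/\gamma\}.
\end{equation}
The weight $\omega(f)$ of a word is the product of the weights of its letters, with $\omega(\emptyset)=1$. Let $\cT$ consist of the following matrices:
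\begin{align*}
F_v&=\alpha^2\,\Phi(v,h(v)),\quad v\in\mathbb{A}^2&&\textrm{(the \textit{pushes})},\\
J&=\gamma\,C\,\Phi(\emptyset,c)&&\textrm{(the \textit{turn})},\\
G_a&=\omega(a)^{-1}\,C\,\Phi(a,a)^{-1}C^{-1},\quad a\in\mathbb{A}&&\textrm{(the \textit{pops})}.
\end{align*}
The pushes and the turn write two words $s$ and $c\,h(s)$. The pops then try to remove a common prefix from both, and after the first error each pop enlarges the vector by a further factor $b$. Our system is the time reversal of $\cT$, together with one contraction:
\begin{equation}\label{eq4.3}
\cS=\{T^{-1}\colon T\in\cT\}\cup\{\varepsilon I_3\}.
\end{equation}

\begin{theorem}\label{thm4.3}
Assume $(\ref{eq4.2})$, and let $\Omega=\sup\{\omega(f)\colon f\textrm{ is a factor of }H\}$.
\begin{enumerate}
\item[$(1)$] If $\Omega<\infty$, then every switching law of System~$(\ref{eq4.3})$ has a bounded nonzero trajectory.
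\item[$(2)$] If $\Omega=\infty$, then for every $i$ there is a law, never using $\varepsilon I_3$, under which each unit vector has norm greater than $i$ at some time.
\end{enumerate}
Consequently System~$(\ref{eq4.3})$ is fiber-chaotic if and only if $\Omega=\infty$.
\end{theorem}

For the proof we list matrices of $\cT$ in the order in which they are applied, and group them into \textit{rounds}.
\begin{itemize}
\item A round of type I consists of zero or more pushes, the turn, and zero or more pops.
\item A round of type II consists of one or more pushes followed by one or more pops.
\end{itemize}
Let the pushes of a round be $F_{v_l},\dotsc,F_{v_1}$ and its pops $G_{a_1},\dotsc,G_{a_n}$, in this order. Put $s=v_1\dotsm v_l$ and $p=a_1\dotsm a_n$. The product of the round is
\begin{equation}\label{eq4.4}
T(s,p)=\begin{cases}
\gamma\,\alpha^{|s|}\,\omega(p)^{-1}\,C\,\Phi(p,p)^{-1}\Phi(s,c\,h(s))&\textrm{for type I},\\
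\alpha^{|s|}\,\omega(p)^{-1}\,C\,\Phi(p,p)^{-1}C^{-1}\Phi(s,h(s))&\textrm{for type II}.
\end{cases}
\end{equation}

\begin{lem}\label{lem4.4}
Let $z^{(0)}=u$ and $z^{(j)}=T_jz^{(j-1)}$ for $1\le j\le n$, where $T_1=J$ and $T_2,\dotsc,T_n\in\cT\cup\{\varepsilon^{-1}I_3\}$ are arbitrary. If $\Omega<\infty$, then
\begin{equation*}
\|z^{(j)}\|\le E\,\|z^{(n)}\|\quad\textrm{for }0\le j\le n,\quad\textrm{where }E=(3m+D)D\,\Omega.
\end{equation*}
\end{lem}

\begin{proof}
The factors $\varepsilon^{-1}I_3$ multiply $z^{(j)}$ by a scalar that is nondecreasing in $j$. So we may assume that they do not occur.

\textit{Step 1. No round shortens a vector of $\mathscr{C}$.} Fix the type of the round and the word $s$. Write $p=p'p''$, where $p'=p\wedge s\wedge c\,h(s)$ for type I and $p'=\emptyset$ for type II. Let $L=\gamma\Lambda$ for type I and $L=\Lambda^2$ for type II, so that $L\ge D$. Define
\begin{equation*}
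g(p)=L\cdot\frac{\alpha^{|s|}}{\omega(p')}\cdot\frac{b^{|p''|}}{\omega(p'')}.
\end{equation*}
By (\ref{eq4.4}), $T(s,p)$ is $g(p)$ times a matrix from Lemma~\ref{lem4.2}. Hence it maps $\mathscr{C}$ into itself, and
\begin{equation}\label{eq4.5}
D^{-1}g(p)\|z\|\le\|T(s,p)z\|\le D\,g(p)\|z\|\quad\forall z\in\mathscr{C}.
\end{equation}
Since $|p'|\le|s|$, both fractions in $g(p)$ are at least $1$ by (\ref{eq4.2}). Therefore $\|T(s,p)z\|\ge\|z\|$ on $\mathscr{C}$.

\textit{Step 2. Within a round the norm drops by at most the factor $E$.} Let $q$ be a prefix of $p$, and split it as $q=q'q''$ by the same rule. Then $p'=q'f$ for some word $f$, and $q''$ is a prefix of $p''$. By Lemma~\ref{lem3.1}, $p'$ is a prefix of $H$. So $\omega(f)\le\Omega$ and $\omega(p')\le\Omega$. As $\omega(a)\le b$ for all $a$, we get
\begin{equation*}
g(q)\le\Omega\,g(p)\quad\textrm{and}\quad\alpha^{|s|}\le\Omega\,g(p).
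\end{equation*}
Let the round start at $z\in\mathscr{C}$. The vector $z$ and the vectors reached by its pushes have norm at most $3m\alpha^{|s|}\|z\|$. Every later vector of the round is the result $T(s,q)z$ of a round of the same type, with $q$ a prefix of $p$. It thus has norm at most $Dg(q)\|z\|$. By (\ref{eq4.5}), all these norms are at most
\begin{equation*}
(3m+D)\,\Omega\,g(p)\|z\|\le E\,\|T(s,p)z\|.
\end{equation*}

\textit{Step 3. Decomposition into rounds.} Cut the sequence $T_1,\dotsc,T_n$ after every turn or pop that is not immediately followed by a pop. No piece begins with a pop, because $T_1=J$. Within a piece, everything after the first matrix other than a push is a pop. So each piece is a round, except that the last one may consist of pushes only. By Step~1, each piece starts at a vector of $\mathscr{C}$.

Suppose that the last piece consists of $l$ pushes and starts at $z$. Each push multiplies the third coordinate by $\alpha^2$. So the final vector has norm at least $\alpha^{2l}\|z\|\ge\|z\|$, while all vectors of this piece have norm at most $3m\alpha^{2l}\|z\|$.

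Thus in every piece the norms are at most $E$ times the norm at the end of the piece, and the norms at the ends of the pieces are nondecreasing. This proves Lemma~\ref{lem4.4}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4.3}]
(1) Let $\sigma$ be a switching law, and put $w_n=S_{\sigma(1)}^{-1}\dotsm S_{\sigma(n)}^{-1}Ju$. For $j\le n$ we have $x_j(w_n,\sigma)=S_{\sigma(j+1)}^{-1}\dotsm S_{\sigma(n)}^{-1}Ju$. So Lemma~\ref{lem4.4} gives $\|x_j(w_n,\sigma)\|\le E\|w_n\|$. Any limit point $x_0$ of the unit vectors $w_n/\|w_n\|$ satisfies $\|x_j(x_0,\sigma)\|\le E$ for all $j$.

(2) Fix $v\in\mathbb{A}^2$. The first two coordinate vectors are eigenvectors of $F_v^{-1}$, with eigenvalues $b^2/\alpha^2$ and $b^{|h(v)|}/\alpha^2$. Both exceed $1$. There is also an eigenvector $z_*$ with eigenvalue $\alpha^{-2}$ and third coordinate $1$. Hence
\begin{equation}\label{eq4.6}
\|F_v^{-n}x\|\to\infty\quad\forall x\notin\mathbb{R}z_*.
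\end{equation}

Given $i$, choose a prefix $p=qf$ of $H$ with
\begin{equation*}
\omega(f)>3m\,i\,\|z_*\|\,\|C\|\,\|C^{-1}\|.
\end{equation*}
Let $s$ be a prefix of $H$ of even length at least $|p|$, and consider rounds of type I with this $s$. By Lemma~\ref{lem3.1}, for each prefix $r$ of $p$ there are words $r_1,r_2$ with $s=rr_1$ and $c\,h(s)=rr_2$. Then (\ref{eq4.4}) becomes
\begin{equation*}
T(s,r)z_*=\gamma\,\alpha^{|s|}\,\omega(r)^{-1}\,C\,\Phi(r_1,r_2)z_*,\quad\textrm{where }1\le\|\Phi(r_1,r_2)z_*\|\le3m\|z_*\|.
\end{equation*}
Taking $r=q$ and $r=p$, we find
\begin{equation}\label{eq4.7}
\|T(s,q)z_*\|>i\,\|T(s,p)z_*\|.
\end{equation}

Let $\sigma$ undo the round $T(s,p)$ matrix by matrix and then apply $F_v^{-1}$ forever. After $|f|$ steps it carries $T(s,p)z_*$ to $T(s,q)z_*$. By (\ref{eq4.7}), the unit vectors on the line through $T(s,p)z_*$ then have norm greater than $i$. Every other unit vector is carried by $T(s,p)^{-1}$ to a vector outside $\mathbb{R}z_*$, and afterwards tends to infinity by (\ref{eq4.6}). This proves (2).

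In case (2), compactness gives $i$-raising words for all $i$, and the powers of $\varepsilon I_3$ give $i$-lowering words. So the system is fiber-chaotic by Lemma~\ref{lem2.1}. In case (1) it is not, by Definition~\ref{def1.1}.
\end{proof}

\section{Undecidability and prescribed onsets}\label{sec5}

\subsection{Choice of the parameters}\label{sec5.1}
Given a history and an integer $R\ge2$, choose integers $B\ge\max\{16m,R^2\}$ and then $\Lambda\ge\max\{\Lambda_0,RD\}$. Put
\begin{equation*}
\alpha=R^4,\qquad\gamma=1,\qquad\varepsilon=\frac1{2R},\qquad\omega(a)=\begin{cases}R^2&\textrm{if $a$ is marked},\\R^{-2}&\textrm{otherwise}.\end{cases}
\end{equation*}
The resulting System~(\ref{eq4.3}) is rational. For $t>0$, the system $t\cS$ is again of the form (\ref{eq4.3}), with the same $B$ and $\Lambda$ and with $(\alpha,\gamma,\varepsilon,\omega)$ replaced by $(\alpha/\sqrt t,\,\gamma/t,\,t\varepsilon,\,t\omega)$. If $R^{-1}\le t\le R$, these parameters satisfy (\ref{eq4.2}), because
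\begin{equation*}
t\omega(a)\le R^3\le\alpha/\sqrt t<R^6\le b,\qquad t\varepsilon\le1/2,\qquad tD\le\Lambda.
\end{equation*}
So Theorem~\ref{thm4.3} gives, for $R^{-1}\le t\le R$,
\begin{equation}\label{eq5.1}
t\in\Ch(\cS)\quad\Longleftrightarrow\quad\sup\left\{t^{|f|}R^{4|f|_*-2|f|}\colon f\textrm{ is a factor of }H\right\}=\infty.
\end{equation}

For $d>3$ we take instead the matrices $\diag(T^{-1},2RI_{d-3})$, $T\in\cT$, together with $\varepsilon I_d$. Part (1) of Theorem~\ref{thm4.3} still applies on the invariant subspace $\mathbb{R}^3$. Under the laws of part (2), at any gain $t\ge R^{-1}$, every vector outside $\mathbb{R}^3$ tends to infinity. Hence (\ref{eq5.1}) holds in every dimension $d\ge3$.

\subsection{Proof of Theorem~\ref{thm1.2}}
Let $\cS_e$ be the system of Section~\ref{sec5.1} for the machine of Lemma~\ref{lem3.2}\,(1) on input $e$. The data $\mathbb{A},h,B,\Lambda$ do not depend on $e$. The word $c$ is computable from $e$ and occurs only in $J$. So $e\mapsto\cS_e$ is computable, and only one matrix varies.

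Let $R^{-1}\le t\le R$. If $W_e$ is infinite, then for each $n$ some factor consists of $n$ marked letters. It contributes $(tR^2)^n\ge R^n$ to the supremum in (\ref{eq5.1}). Thus $t\cS_e$ is fiber-chaotic, and its fiber-chaotic laws are residual by Lemma~\ref{lem2.1}. If $W_e$ is finite, then $H$ has a finite number $N_0$ of marked letters, and the supremum is at most $R^{4N_0}$. Thus $t\cS_e$ is not fiber-chaotic.

With $t=1$ this reduces $\{e\colon W_e\textrm{ is infinite}\}$ to fiber chaos in dimension $d$. Together with Proposition~\ref{prop2.3}, this proves Theorem~\ref{thm1.2}.\qed

\medskip
A standard block construction reduces the number of subsystems to two, at the cost of a larger dimension.

\begin{cor}\label{cor5.1}
There is a dimension in which fiber chaos is $\Pi^0_2$-complete for pairs of nonsingular rational matrices.
\end{cor}

\begin{proof}
Take $\cS_e=\{S_1,\dotsc,S_K\}$ with $d=3$ and $R=2$. Decrease the rational number $\varepsilon$, computably in $e$, until $\prod_k\|S_k\|<1$. This does not affect Theorem~\ref{thm4.3}. On $(\mathbb{R}^3)^K$ let $A=\diag(S_1,\dotsc,S_K)$, and let $A'$ permute the $K$ summands cyclically. Then $\|(A'A)^K\|<1$, so $\{A,A'\}$ has $i$-lowering words for all $i$.

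Under a law for $\{A,A'\}$, the component that starts in a given summand is multiplied by a finite or infinite sequence of matrices of $\cS_e$, determined by the law. If $W_e$ is finite, some nonzero vector of this summand therefore has a bounded trajectory.

Let $W_e$ be infinite. By inserting powers of $A'$, we can apply any prescribed word of $\cS_e$ to a chosen component. Treat the $K$ components in turn, applying to each a $j$-raising word with $j\ge i\|M^{-1}\|$, where $M$ is the product formed so far. Every unit vector has a unit component, so the resulting word is $i$-raising. By Lemma~\ref{lem2.1}, $\{A,A'\}$ is fiber-chaotic. The upper bound is Proposition~\ref{prop2.3}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1.3}}
Necessity is contained in Propositions~\ref{prop2.2} and \ref{prop2.3}. Conversely, let $\tau=\liminf a_n$ be a positive real number, with $(a_n)$ computable. Choose an integer $R$ with $R^{-1}<\tau<R$. Replacing $a_n$ by the nearest point of $[R^{-1},R]$ does not change the lower limit. Compute rationals $r_n$ with
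\begin{equation*}
\left|r_n-\frac{2-\log_Ra_n}{4}\right|\le\frac1{4n}.
\end{equation*}
Then $r_n\in[0,1]$, and $\delta=\limsup r_n$ satisfies $\tau=R^{2-4\delta}$.

Let $\cS$ be the system of Section~\ref{sec5.1} for the history given by Lemma~\ref{lem3.2}\,(2). Write $t\in[R^{-1},R]$ as $t=R^{2-4\delta'}$. Then
\begin{equation*}
t^{|f|}R^{4|f|_*-2|f|}=R^{4(|f|_*-\delta'|f|)}.
\end{equation*}
This is unbounded in $f$ if $\delta'<\delta$, that is, if $t>\tau$, and it is bounded if $t<\tau$. By (\ref{eq5.1}), $\Ch(\cS)$ contains $(\tau,R]$ and is disjoint from $[R^{-1},\tau)$. Since $\Ch(\cS)$ is an interval, $\tau(\cS)=\tau$. This proves Theorem~\ref{thm1.3}.\qed

\section{Reversible systems}\label{sec6}

So far the difficulty has been to make all trajectories large. For reversible systems this comes for free once they can all be made small, and the difficulty moves to the other half of Definition~\ref{def1.1}. We now use the Euclidean norm.

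\subsection{A finite certificate}

\begin{lem}\label{lem6.1}
Let $\cS$ be reversible, and let $G$ be the group it generates. The following are equivalent:
\begin{enumerate}
\item[$(1)$] $\cS$ is fiber-chaotic;
\item[$(2)$] $\inf_{g\in G}\|gx\|=0$ for every $x\in\mathbb{R}^d$;
\item[$(3)$] there is a finite set $G_0\subset G$ with $\min_{g\in G_0}\|gx\|<1/2$ for every unit vector $x$.
\end{enumerate}
\end{lem}

\begin{proof}
Clearly (1) implies (2). Compactness of the sphere shows that (2) implies (3), and iteration shows that (3) implies (2).

Assume (2). The vectors with bounded $G$-orbit form an invariant subspace $V$. The restrictions of the elements of $G$ to $V$ are bounded in norm by some $\beta$. For $x\in V$ and $g\in G$ we then have $\|x\|=\|g^{-1}gx\|\le\beta\|gx\|$. So $V=\{0\}$ by (2). By reversibility there is a law whose partial products run through all elements of the countable group $G$, each infinitely often. This law is fiber-chaotic.
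\end{proof}

\subsection{Fiber products}
Let $\Gamma$ be a discrete cocompact subgroup of $\mathrm{SL}(2,\mathbb{R})$, and let $N$ be a normal subgroup of $\Gamma$. Define
\begin{equation*}
G_N=\{\diag(g,g')\colon g,g'\in\Gamma,\ g^{-1}g'\in N\}\subset\mathrm{SL}(4,\mathbb{R}).
\end{equation*}

\begin{prop}\label{prop6.2}
The group $G_N$ satisfies condition $(2)$ of Lemma~\ref{lem6.1} if and only if $\Gamma/N$ is finite.
\end{prop}

\begin{proof}
If $\Gamma/N$ is finite, then $\mathrm{SL}(2,\mathbb{R})=\Delta N$ for some compact set $\Delta$. Every $\mathrm{SL}(2,\mathbb{R})$-orbit in $\mathbb{R}^2$ has $0$ in its closure, and hence so does every $N$-orbit. Since $G_N$ contains $N\times N$, condition (2) holds.

Let $\Gamma/N$ be infinite. Bounded subsets of $\Gamma$ are finite. So there are elements $g_n\in\Gamma$, each of least norm in its coset $g_nN$, with $\|g_n\|\to\infty$. By the singular value decomposition, $g_n=A_nA_n'$ with $A_n,A_n'\in\mathrm{SL}(2,\mathbb{R})$ of norm $\|g_n\|^{1/2}$. By cocompactness, $A_n'=Z_nk_n'$ with $k_n'\in\Gamma$ and $Z_n$ in a fixed compact set. Put $k_n=(A_nZ_n)^{-1}$. Then $g_n=k_n^{-1}k_n'$, so $k_n\in\Gamma$. Recall that $\|g^{-1}\|=\|g\|$ in $\mathrm{SL}(2,\mathbb{R})$. Hence $\|k_n\|$ and $\|k_n'\|$ are within a bounded factor of $\|g_n\|^{1/2}$.

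Let $\diag(g,g')\in G_N$. As $N$ is normal, $(gk_n)^{-1}(g'k_n')$ belongs to $g_nN$. The minimality of $g_n$ gives
\begin{equation*}
\|gk_n\|\,\|g'k_n'\|\ge\|g_n\|\ge\kappa\,\|k_n\|\,\|k_n'\|,
\end{equation*}
where $\kappa>0$ is independent of $n,g,g'$. Along a subsequence, $k_n/\|k_n\|$ and $k_n'/\|k_n'\|$ converge to matrices of norm one and determinant zero. Let the unit vectors $x$ and $x'$ span the images of these limits. Passing to the limit, we obtain
\begin{equation*}
\|gx\|\,\|g'x'\|\ge\kappa\quad\textrm{for all }\diag(g,g')\in G_N.
\end{equation*}
So the orbit of $(x,x')\in\mathbb{R}^4$ stays away from $0$. This proves Proposition~\ref{prop6.2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1.4}}
For a given finite set $G_0$ of rational matrices, the inequality in Lemma~\ref{lem6.1}\,(3) is decidable by Tarski's theorem. Searching over $G_0$ shows that fiber chaos of reversible rational systems is $\Sigma^0_1$.

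For hardness we use two known results.
\begin{enumerate}
\item[(a)] There is a discrete cocompact subgroup $\Gamma$ of $\mathrm{SL}(2,\mathbb{R})$ that is contained in $\mathrm{SL}(2,\mathbb{Q})$ and whose image in $\mathrm{PSL}(2,\mathbb{R})$ is the fundamental group of a closed orientable surface of genus at least $2$ (Takeuchi~\cite{Tak}).
\item[(b)] From a program one can compute a finite presentation on two generators of a group $Q$ that is trivial if the program halts and infinite otherwise. This is the two-generator form of the Adian--Rabin construction; see \cite[Section~3]{Mil}.
\end{enumerate}
The group $\Gamma$ in (a) maps onto the free group of rank $2$. Fix such a homomorphism, lifts of the two free generators, a finite generating set $X$ of $\Gamma$, and a finite set $Y_0$ that normally generates the kernel.

Given a presentation of $Q$ as in (b), let $Y$ consist of $Y_0$ and the lifted relators. The normal closure $N$ of $Y$ satisfies $\Gamma/N\cong Q$. As in \cite{Mi}, $G_N$ is generated by
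\begin{equation*}
\diag(g,g)\quad(g\in X)\qquad\textrm{and}\qquad\diag(I_2,y)\quad(y\in Y).
\end{equation*}
Indeed, the first matrices generate the diagonal copy of $\Gamma$, and conjugating the second ones by it generates $\{I_2\}\times N$. These matrices and their inverses form a reversible system in $\mathrm{SL}(4,\mathbb{Q})$, computable from the program. By Lemma~\ref{lem6.1} and Proposition~\ref{prop6.2}, it is fiber-chaotic if and only if $Q$ is finite, that is, if and only if the program halts. This proves Theorem~\ref{thm1.4}.\qed

\section{Concluding remarks}\label{sec7}

When chaos is understood as fiber chaos, the problem of Shorten \textit{et al.}\ has no algorithmic solution for nonsingular rational systems of any dimension $d\ge3$. Its exact complexity is $\Pi^0_2$ (Theorem~\ref{thm1.2}), and the onset of chaos is subject to no restriction beyond positivity and the one imposed by the finite-time tests (Theorem~\ref{thm1.3}). For reversible rational systems chaos always has a finite certificate, but in dimension $4$ its absence need not have one (Theorem~\ref{thm1.4}). We have not settled the following two cases.

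\subsection{Planar systems}
A one-dimensional system is fiber-chaotic exactly when $\min_k|S_k|<1<\max_k|S_k|$. Our construction needs one coordinate for each of two words and a third one for the translations. The undecidability of mortality for $2\times2$ matrices~\cite{QSDL} concerns an exact equality, and we do not see how to derive from it a uniform estimate like Lemma~\ref{lem4.4}.

\begin{que}
Is fiber chaos decidable for rational systems of dimension $2$? Which numbers are their onsets?
\end{que}

\subsection{Robust fiber chaos}
The alternative in Theorem~\ref{thm1.2} persists over a prescribed range of gains. It does, however, depend on the exact cancellation in (\ref{eq4.4}), which an arbitrary perturbation of the entries destroys.

\begin{que}
What is the complexity of deciding whether a rational system lies in the interior of the set of fiber-chaotic $K$-tuples in $\mathrm{GL}(d,\mathbb{R})^K$?
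\end{que}

\end{document}
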